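\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\fit}{fit}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bm}{\mathbf{m}}

\title{On the distance from the Paley tournament to transitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that for every large prime $p\equiv 3 \pmod 4$, some ranking of the Paley tournament has at least $(1/\pi-o(1))\,p^{3/2}\log\log p$ more consistent arcs than inconsistent ones. Hence all large Paley tournaments are easier to rank than random tournaments. For rankings with at most $\log p$ tiers we determine the optimum asymptotically. We also bound arbitrary rankings through the restricted isometry property of the Paley matrix, and show that $1/\pi$ is the exact constant when the quadratic residues defining this matrix are replaced by a random set.
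\end{abstract}

\maketitle

\section{Introduction}
\label{sect-intro}
The {\it Paley matrix} $\Phi_p$ is built from the rows of the Fourier matrix indexed by the squares modulo a prime $p$. It is a standard candidate for a deterministic compressed sensing matrix, in the following sense.

\begin{definition}[Restricted isometry property, RIP]
A complex matrix $\Phi$ has the {\it $(K,\delta)$-RIP} if $\bigl|\,\|\Phi v\|_2^2-\|v\|_2^2\,\bigr|\le\delta\|v\|_2^2$ whenever the support of $v$ has size at most $K$.
\end{definition}

Bandeira, Fickus, Mixon and Wong~\cite{BFMW} conjectured that $\Phi_p$ has the RIP with $K=p/{\rm polylog}\,p$, whereas its coherence gives only $K$ of order $\sqrt p$. Assuming conjectures on character sums, Bandeira, Mixon and Moreira~\cite{BMM} and Satake~\cite{Sa21} reached $K=p^\gamma$ with $\gamma>1/2$.

For $p\equiv3\pmod 4$, the Gram matrix of $\Phi_p$ encodes the {\it Paley tournament} $T_p$. Its vertex set is $\F_p$, and $x\to y$ is an arc when $x-y$ is a non-zero square. Satake~\cite{Sa21} deduced from the conditional RIP that transitive subtournaments of $T_p$ have $o(\sqrt p)$ vertices. This conclusion is now unconditional: a result of Cochrane~\cite[Proposition 1.3]{Co}, applied to the two halves of such a subtournament, gives $O(p^{2/5})$.

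Here we compare $T_p$ with transitive tournaments on its {\it whole} vertex set. This turns out to involve the RIP at all sparsity levels at once.

\begin{definition}[Fit of a ranking]
Let $A$ be a real skew-symmetric matrix indexed by an $n$-element set $V$. A {\it ranking with $k$ tiers} is a map $\tau\colon V\to\{0,\dots,k-1\}$, and its {\it fit} is
\[
\fit(A,\tau):=\frac12\sum_{x,y\in V}A(x,y)\sgn\bigl(\tau(x)-\tau(y)\bigr).
\]
Let $R_k(A)$ be the largest fit of a ranking with $k$ tiers, and let $R(A):=R_n(A)$. A tournament is identified with the skew-symmetric matrix having $A(x,y)=1$ for each arc $x\to y$.
\end{definition}

For a tournament $T$, the fit is the number of arcs consistent with the ranking minus the number of inconsistent arcs. Ties can be broken without lowering the fit, by using on each tier either a given order or its reverse. So $R(T)$ is attained by a linear order, and the least number of arc reversals that make $T$ transitive is $\frac12\bigl(\binom n2-R(T)\bigr)$.

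The study of $R(T)$ goes back to Erd\H{o}s and Moon~\cite{EM}, who also asked for explicit tournaments that are hard to rank. Spencer~\cite{Sp71} proved $R(T)=\Omega(n^{3/2})$ for all tournaments, and random tournaments satisfy $R(T)=O(n^{3/2})$ (\cite{Sp80}, \cite{dlV}). The textbook explicit example is $T_p$, for which Alon and Spencer~\cite[Section 9.1]{AS} proved
\begin{equation}
\label{eq-AS}
R(T_p)=O(p^{3/2}\log p).
\end{equation}
Alon~\cite{Al06} used this to prove that the feedback arc set problem for tournaments is NP-hard. Satake~\cite{Sa19} showed that $R(T)\le n^{3/2}\log_2(2n)$ for all doubly regular tournaments.

As for lower bounds, Dirichlet's class number formula shows that the order $0,1,\dots,p-1$ has fit
\begin{equation}
\label{eq-class}
p^{3/2}L(1,\chi)/\pi,
\end{equation}
where $\chi$ is the Legendre symbol. The value $L(1,\chi)$ is $\Omega(\log\log p)$ along one sequence of primes $p\equiv 3\pmod 4$, but it is $O(1/\log\log p)$ along another (\cite{BCE}, \cite{Jo}). We know of no earlier lower bound valid for all $p$ of larger order than Spencer's. This leaves the following question.

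\begin{problem}
\label{prob}
Is $R(T_p)=O(p^{3/2})$ for most primes $p\equiv3\pmod4$, or at least for infinitely many? What does the RIP of $\Phi_p$ say about $R(T_p)$?
\end{problem}

We answer the first question in the negative. Theorem~\ref{thm-main1} determines $R_k(T_p)$ asymptotically for all $3\le k\le\log p$. In this range $T_p$ is asymptotically the {\it easiest} doubly regular tournament to rank. It follows unconditionally that
\begin{equation}
\label{eq-headline}
R(T_p)\ge\frac{p^{3/2}}{\pi}\bigl(\log\log p-O(\log\log\log p)\bigr)
\end{equation}
for every large prime $p\equiv3\pmod4$.

For the second question, Theorem~\ref{thm-main2} shows that a quantitative RIP up to sparsity $K_0$ gives $R(T_p)\le\pi^{-1}p^{3/2}(\log(p/K_0)+O(1))$. When $K_0=p/{\rm polylog}\,p$, this matches the order of \eqref{eq-headline}. In the random Fourier model of $\Phi_p$ we prove, with no hypothesis, that the constant $1/\pi$ is exact (Theorem~\ref{thm-random}). For $T_p$ itself, our unconditional upper bound on $R(T_p)$ improves only the constant in \eqref{eq-AS}.

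Section~\ref{sect-prelim} collects notation and known tools. Section~\ref{sect-main1} constructs the rankings, and Section~\ref{sect-main2} treats the upper bounds. The Appendix shows by Ramsey theory that $R(T)/n^{3/2}\to\infty$ for all doubly regular Cayley tournaments of abelian groups, which include the examples proposed in \cite{Sa19}.

\section{Preliminaries}
\label{sect-prelim}
From now on $p\equiv3\pmod4$ is a prime, $i=\sqrt{-1}$, $e(t):=\exp(2\pi it)$, and $\psi(x):=e(x/p)$ for $x\in\F_p$. Inner products are linear in the first variable, and $\|A\|$ is the operator norm of a matrix $A$. Gauss's evaluation reads
\begin{equation}
\label{eq-gauss}
\sum_{z\in\F_p}\chi(z)\psi(az)=i\sqrt p\,\chi(a)\qquad(a\in\F_p).
\end{equation}
The next definition covers both the Paley matrix and its random model.

\begin{definition}
A {\it sign function} is a map $s\colon\F_p\to\{0,\pm1\}$ that satisfies $s(-a)=-s(a)$ and vanishes only at $0$. Let $\Phi^s$ be the $\frac{p+1}2\times p$ matrix whose column $\phi_x$ ($x\in\F_p$) has the entries $1/\sqrt p$ and $\sqrt{2/p}\,\psi(bx)$, where $b$ runs over $s^{-1}(1)$. Put
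\[
A^s(x,y):=\frac{-i}{\sqrt p}\sum_{a\in\F_p}s(a)\psi\bigl(a(x-y)\bigr).
\]
The Paley matrix $\Phi_p$ is $\Phi^\chi$ with the column $(i,0,\dots,0)^T$ appended.
\end{definition}

The matrix $A^s$ is real and skew-symmetric, its row sums vanish, and $A^\chi=T_p$ by \eqref{eq-gauss}. Orthogonality of characters gives
\begin{equation}
\label{eq-gram}
\bigl(\langle\phi_x,\phi_y\rangle\bigr)_{x,y}=I+\frac{i}{\sqrt p}A^s,
\qquad
\sum_{x,y}A^s(x,y)\psi\bigl(a(x-y)\bigr)=ip^{3/2}s(a).
\end{equation}
Let $\delta_K(s)$ be the least $\delta$ such that $\Phi^s$ has the $(K,\delta)$-RIP. Write $A^s_U$ for the principal submatrix on $U$, and $\hat v(a):=p^{-1/2}\sum_xv_x\psi(-ax)$. Then
\begin{equation}
\label{eq-delta}
\delta_K(s)=\max_{|U|\le K}\frac{\|A^s_U\|}{\sqrt p}
=\max_v\Bigl|\sum_{a\in\F_p}s(a)|\hat v(a)|^2\Bigr|,
\end{equation}
where $v$ ranges over the unit vectors with support of size at most $K$.

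A tournament on $n$ vertices is {\it doubly regular} if its matrix satisfies $AA^T=nI-J$, where $J$ is the all-one matrix. Its row sums then vanish, and $I+iA/\sqrt n$ is positive semidefinite, hence a Gram matrix. The Paley tournament is an example.

Our results involve the constants
\[
c_k:=\frac1k\sum_{1\le m<k/2}\cot\frac{\pi m}{k}.
\]
For instance, $c_3=1/(3\sqrt3)$ and $c_4=1/4$. For $k\ge 3$ we have $c_k\ge k^{-1}\cot(\pi/k)\ge c_3$. Since $1/t-2/\pi\le\cot t\le1/t$ on $(0,\pi/2]$ and $\log(k/2)\le\sum_{1\le m<k/2}1/m\le\log k$, we also have
\begin{equation}
\label{eq-ck}
\frac{\log k-2}{\pi}\le c_k\le\frac{\log k}{\pi}\qquad(k\ge1).
\end{equation}

The following consequence of Weil's bound is standard; compare \cite{GS}.

\begin{lemma}
\label{lem-weil}
Let $z_1,\dots,z_N\in\F_p$ be distinct, with $1\le N\le\frac14\log_2p$, and let $\epsilon_1,\dots,\epsilon_N\in\{\pm1\}$. Then some $\xi\in\F_p$ satisfies $\chi(\xi+z_j)=\epsilon_j$ for all $j$.
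\end{lemma}

\begin{proof}
Weil's bound \cite[Theorem 5.41]{LN} gives $|\sum_\xi\chi(f(\xi))|\le(\deg f-1)\sqrt p$ for non-constant squarefree $f$. Expanding the product, we obtain
\[
\sum_{\xi}\prod_{j=1}^N\bigl(1+\epsilon_j\chi(\xi+z_j)\bigr)\ge p-2^N(N-1)\sqrt p.
\]
If no suitable $\xi$ existed, only the terms $\xi=-z_j$ would contribute, and the left side would be at most $2^NN\le2^N\sqrt p$. This would give $\sqrt p\le2^NN<4^N\le\sqrt p$.
\end{proof}

The next result is needed only for the random model.

\begin{proposition}[Gu\'edon, Mendelson, Pajor and Tomczak-Jaegermann~\cite{GMPT}]
\label{prop-GMPT}
Let $X$ be a finite-dimensional real normed space with unit ball $B_X$, and suppose that
\begin{equation}
\label{eq-convex}
\Bigl\|\frac{v+v'}2\Bigr\|^2+\lambda^{-2}\Bigl\|\frac{v-v'}2\Bigr\|^2\le\frac{\|v\|^2+\|v'\|^2}2\qquad(v,v'\in X).
\end{equation}
Let $f_1,\dots,f_m\in X^*$ with $m\ge2$, and let $\epsilon_1,\dots,\epsilon_m$ be independent uniform signs. Then, with an absolute constant $C$,
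\[
\E\sup_{v\in B_X}\Bigl|\sum_j\epsilon_jf_j(v)^2\Bigr|
\le C\lambda^5\sqrt{\log m}\;\max_j\|f_j\|_{X^*}\sup_{v\in B_X}\Bigl(\sum_jf_j(v)^2\Bigr)^{1/2}.
\]
\end{proposition}

In \cite{GMPT} the factor $\lambda^5$ appears as $\lambda^4$ times the type $2$ constant of $X^*$, and that constant is $O(\lambda)$ under \eqref{eq-convex}. For $1<q\le2$, the real or complex $\ell_q$ norm satisfies \eqref{eq-convex} with $\lambda^{-2}=q-1$; see \cite{BCL}.

\section{Ranking the Paley tournament}
\label{sect-main1}

Our first main result is unconditional and holds for every prime $p\equiv3\pmod4$.

\begin{theorem}
\label{thm-main1}
For every integer $k\ge3$,
\[
\biggl(1-12\Bigl(\frac{k}{\log p}\Bigr)^{1/13}\biggr)c_k\,p^{3/2}\le R_k(T_p)\le c_k\,p^{3/2}.
\]
Moreover, $R_k(T)\le c_kn^{3/2}$ for every doubly regular tournament $T$ on $n$ vertices.
\end{theorem}

\begin{corollary}
\label{cor-main1}
As $p\to\infty$, we have $R_k(T_p)=(1+o(1))c_kp^{3/2}$ uniformly for $3\le k\le\log p$, and
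\[
R(T_p)\ge\frac{p^{3/2}}\pi\bigl(\log\log p-13\log\log\log p-O(1)\bigr).
\]
\end{corollary}

We first explain the idea. Ranking $x$ by the fractional part of $\xi x/p$ gives fit $\pi^{-1}p^{3/2}\sum_{n\ge 1}\chi(n\xi)/n$. Paley~\cite{Pa} made such series large by choosing the modulus so that the first values of the character are prescribed. Our modulus is given, and varying $\xi$ only changes the sign of the series. We therefore cut $\F_p$ into blocks and rotate the ranking cyclically, by an independent random amount on each block. This replaces $\chi(n\xi)$ by an average of shifted values $\chi(n\xi+\ell)$. Multiplicativity no longer ties most of these values together, so Lemma~\ref{lem-weil} can prescribe them.

Four lemmas carry this out. Let $\sigma_k$ be the $k$-periodic function on $\Z$ with $\sigma_k(0)=0$ and $\sigma_k(j)=1-2j/k$ for $0<j<k$. It has mean zero, and
\begin{equation}
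\label{eq-saw}
\sigma_k(j)=\sgn(j)-2j/k\qquad(|j|<k).
\end{equation}
If $\omega=e(-m/k)\ne1$, then $\sum_{j=0}^{k-1}j\omega^j=k/(\omega-1)$, and so
\begin{equation}
\label{eq-cot}
\sum_{j=0}^{k-1}\sigma_k(j)e(-mj/k)=\frac{1+\omega}{1-\omega}=-i\cot\frac{\pi m}k.
\end{equation}
Fourier expansions of this kind were applied to rankings in \cite{CMM}. For $T_p$, the first lemma says that a ranking is good exactly when the Paley matrix nearly annihilates the low powers of one vector of roots of unity.

\begin{lemma}
\label{lem-identity}
Let $A$ be a real skew-symmetric $n\times n$ matrix with vanishing row sums, and suppose that $I+iA/\sqrt n=(\langle\phi_x,\phi_y\rangle)_{x,y}$ for some vectors $\phi_x$. For every ranking $\tau$ with $k$ tiers,
\[
\fit(A,\tau)=c_kn^{3/2}-\frac{\sqrt n}{k}\sum_{1\le m<k/2}\cot\frac{\pi m}k\;\Bigl\|\sum_xe\Bigl(\frac{m\tau(x)}k\Bigr)\phi_x\Bigr\|_2^2.
\]
In particular, $R_k(A)\le c_kn^{3/2}$.
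\end{lemma}

\begin{proof}
The row and column sums of $A$ vanish, so \eqref{eq-saw} gives
\begin{equation}
\label{eq-cyclic}
\fit(A,\tau)=\frac12\sum_{x,y}A(x,y)\,\sigma_k\bigl(\tau(x)-\tau(y)\bigr).
\end{equation}
Put $Q_m:=-i\sum_{x,y}A(x,y)e(m(\tau(x)-\tau(y))/k)$. Skew-symmetry gives $Q_{k-m}=-Q_m$. By \eqref{eq-cot} and Fourier inversion,
\[
\fit(A,\tau)=\frac1{2k}\sum_{m=1}^{k-1}Q_m\cot\frac{\pi m}k=\frac1k\sum_{1\le m<k/2}Q_m\cot\frac{\pi m}k.
\]
Finally, $\|\sum_xe(m\tau(x)/k)\phi_x\|_2^2=n-Q_m/\sqrt n$.
\end{proof}

For $t\in\mathbb R/\Z$ and $u\in[0,k)$, let $[t]_{k,u}\in\{0,\dots,k-1\}$ be the residue of $\lfloor kt+u\rfloor$ modulo $k$. Put $w_k(0):=1/k$, and for integers $n\ne0$ put
\[
w_k(n):=\frac{k\sin^2(\pi n/k)}{\pi^2n^2},\qquad
a_k(n):=\frac{k\sin(2\pi n/k)}{2\pi^2n^2}.
\]

\begin{lemma}
\label{lem-round}
Let $k\ge2$, let $u$ be uniform in $[0,k)$, and let $t_1,t_2\in\mathbb R/\Z$ and $t=t_1-t_2$. Then
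\begin{align*}
\Pr\bigl([t_1]_{k,u}=[t_2]_{k,u}\bigr)&=\sum_{n\in\Z}w_k(n)e(nt),\\
\E\,\sigma_k\bigl([t_1]_{k,u}-[t_2]_{k,u}\bigr)&=-i\sum_{n\ne0}a_k(n)e(nt).
\end{align*}
Furthermore, $\sum_{n\in\Z}w_k(n)=1$ and $\sum_{n\ge1}|a_k(n)|=c_k$.
\end{lemma}

\begin{proof}
Lift $t_1,t_2$ to real numbers. The integer $\lfloor kt_1+u\rfloor-\lfloor kt_2+u\rfloor$ equals $j$ with probability $\max\{0,1-|kt-j|\}$. Hence, for any $k$-periodic function $g$ on $\Z$,
\[
\E\,g\bigl([t_1]_{k,u}-[t_2]_{k,u}\bigr)=\sum_{j\in\Z}g(j)\max\{0,1-|kt-j|\}.
\]
This is a continuous $1$-periodic function of $t$ whose $n$-th Fourier coefficient is $w_k(n)\sum_{j=0}^{k-1}g(j)e(-nj/k)$. Its Fourier series converges absolutely.

Taking for $g$ the indicator of $k\Z$ gives the first formula, and $t=0$ then gives $\sum_nw_k(n)=1$. Taking $g=\sigma_k$ gives the second formula by \eqref{eq-cot}, because $a_k(n)=w_k(n)\cot(\pi n/k)$ if $k\nmid n$, and $a_k(n)=0$ otherwise. Taking $g(j)=e(mj/k)$ and $t=0$ shows that $\sum_{n\equiv m\ (k)}w_k(n)=1/k$. Therefore $\sum_{n\ne0}|a_k(n)|=k^{-1}\sum_{m=1}^{k-1}|\cot(\pi m/k)|=2c_k$, and $a_k$ is odd.
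\end{proof}

For the next two lemmas, assume that $k\ge3$ and $2048k\le\log_2p$. Let $d\ge1$ be the largest integer with $512^dk\le\frac14\log_2p$, and set
\[
M:=2^dk,\qquad B:=2\cdot16^dM+1.
\]
Then $2M<B\le\log_2p$ and $d\le\log_2\log_2p$. As $\log_2p\ge6144$, it follows that $B^d\le p$. For $\bm=(m_1,\dots,m_d)\in\Z^d$ define
\[
w(\bm):=\prod_{j=1}^dw_2(m_j),\qquad \ell(\bm):=\sum_{j=1}^dm_jB^{j-1}.
\]
Thus $w$ is a probability distribution on $\Z^d$. Let $S$ be the set of those $\bm$ that satisfy $w(\bm)\ge256^{-d}$ and have at least one coordinate equal to $\pm1$.

\begin{lemma}
\label{lem-S}
We have $M|S|\le\frac14\log_2p$ and $\sum_{\bm\notin S}w(\bm)\le2(3/5)^d$. The elements $\ell(\bm)/n\in\F_p$, for $1\le n\le M$ and $\bm\in S$, are pairwise distinct.
\end{lemma}

\begin{proof}
The first claim follows from $|S|\le256^d$.

We have $w_2(0)=1/2$ and $w_2(m)=2/(\pi^2m^2)$ for odd $m$, and $w_2$ vanishes elsewhere. So the vectors with no coordinate $\pm1$ have total weight $(1-4/\pi^2)^d\le(3/5)^d$. Also,
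\[
\sum_{m\in\Z}w_2(m)^{3/4}=2^{-3/4}+2\Bigl(\frac2{\pi^2}\Bigr)^{3/4}\sum_{m\ge1\text{ odd}}m^{-3/2}<\frac35+2\cdot\frac13\cdot2<2.
\]
Hence the vectors with $w(\bm)<256^{-d}$ have total weight at most $4^{-d}\sum_\bm w(\bm)^{3/4}\le2^{-d}$. This proves the second claim.

If $\bm\in S$ and $m_j\ne0$, then $256^{-d}\le w_2(m_j)\le m_j^{-2}$, so $|m_j|\le16^d$. Suppose that $\ell(\bm)/n=\ell(\bm')/n'$ in $\F_p$. Then $p$ divides
\[
\sum_{j=1}^d(n'm_j-nm_j')B^{j-1}.
\]
Each coefficient has absolute value at most $B-1$. The sum therefore has absolute value less than $B^d\le p$, and so it is zero. Its first non-zero coefficient would have to be divisible by $B$, so all coefficients vanish and $n'\bm=n\bm'$. Since both vectors have a coordinate $\pm1$, we get $n\mid n'$ and $n'\mid n$. Thus $n=n'$ and $\bm=\bm'$.
\end{proof}

Let $\epsilon_n=1$ if $a_k(n)\ge0$, and $\epsilon_n=-1$ otherwise.

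\begin{lemma}
\label{lem-construct}
Let $s$ be a sign function. Suppose that some $\xi\in\F_p$ satisfies
\begin{equation}
\label{eq-pattern}
s\bigl(n\xi+\ell(\bm)\bigr)=\epsilon_n\qquad(1\le n\le M,\ \bm\in S).
\end{equation}
Then $R_k(A^s)\ge\bigl(1-12(k/\log p)^{1/13}\bigr)c_kp^{3/2}$.
\end{lemma}

\begin{proof}
Choose $u\in[0,k)$, $u_1,\dots,u_d\in[0,2)$ and a map $h\colon\{0,1\}^d\to\Z/k\Z$, all uniformly and independently. Define the block and the tier of $x\in\F_p$ by
\[
b(x):=\bigl([B^{j-1}x/p]_{2,u_j}\bigr)_{j=1}^d,\qquad
\tau(x):=[\xi x/p]_{k,u}+h(b(x))\bmod k.
\]
Condition on $u,u_1,\dots,u_d$. If $b(x)\ne b(y)$, then $\tau(x)-\tau(y)$ is uniform modulo $k$, so $\sigma_k(\tau(x)-\tau(y))$ has mean zero. If $b(x)=b(y)$, the two values of $h$ cancel. By independence and Lemma~\ref{lem-round},
\[
\E\,\sigma_k\bigl(\tau(x)-\tau(y)\bigr)
=-i\sum_{n\ne0}\sum_{\bm\in\Z^d}a_k(n)w(\bm)\,\psi\bigl((n\xi+\ell(\bm))(x-y)\bigr).
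\]
Insert this absolutely convergent series into \eqref{eq-cyclic} and apply \eqref{eq-gram}. The terms indexed by $(n,\bm)$ and $(-n,-\bm)$ then agree, so
\begin{equation}
\label{eq-expect}
\E\,\fit(A^s,\tau)=p^{3/2}\sum_{n\ge1}\sum_{\bm\in\Z^d}a_k(n)w(\bm)\,s\bigl(n\xi+\ell(\bm)\bigr).
\end{equation}

The weights $|a_k(n)|w(\bm)$ in this double sum add up to $c_k$. By \eqref{eq-pattern}, each term with $n\le M$ and $\bm\in S$ equals its weight. By Lemma~\ref{lem-S} and $c_k\ge c_3>1/(2\pi^2)$, the other terms have total weight at most
\[
\sum_{n>M}\frac{k}{2\pi^2n^2}+2\Bigl(\frac35\Bigr)^dc_k
\le\frac{2^{-d}}{2\pi^2}+2\Bigl(\frac35\Bigr)^dc_k\le3\Bigl(\frac35\Bigr)^dc_k.
\]
Hence some outcome $\tau$ has fit at least $(1-6(3/5)^d)c_kp^{3/2}$. Since $(5/3)^{13}>512$ and $d$ is maximal,
\[
6\Bigl(\frac35\Bigr)^d\le10\cdot512^{-(d+1)/13}\le10\Bigl(\frac{4k}{\log_2p}\Bigr)^{1/13}\le12\Bigl(\frac k{\log p}\Bigr)^{1/13}.\qedhere
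\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main1}]
Both upper bounds follow from Lemma~\ref{lem-identity}. If $2048k>\log_2p$, the claimed lower bound is negative, while a constant ranking has fit $0$. So assume that $2048k\le\log_2p$. For $s=\chi$, condition \eqref{eq-pattern} reads
\[
\chi\bigl(\xi+\ell(\bm)/n\bigr)=\epsilon_n\chi(n)\qquad(1\le n\le M,\ \bm\in S).
\]
By Lemma~\ref{lem-S}, this prescribes $\chi$ at no more than $\frac14\log_2p$ distinct translates of $\xi$. Lemma~\ref{lem-weil} provides a solution, and Lemma~\ref{lem-construct} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-main1}]
Let $k_0:=\lfloor\log p/(\log\log p)^{13}\rfloor$. For $3\le k\le k_0$, the relative error in Theorem~\ref{thm-main1} is at most $12/\log\log p$. For $k_0<k\le\log p$, use $R_k\ge R_{k_0}$ and the relation $c_k=(1+o(1))c_{k_0}$, which follows from \eqref{eq-ck}. Finally, $R(T_p)\ge R_{k_0}(T_p)\ge(c_{k_0}-O(1))p^{3/2}$, and \eqref{eq-ck} gives the stated bound.
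\end{proof}

\begin{remark}
The automorphisms $x\mapsto ax+b$ with $\chi(a)=1$ act regularly on the arcs of $T_p$. Applying them to an optimal linear order gives $\binom p2$ voters among whom every arc wins by exactly $R(T_p)$ votes; this averaging is also used in \cite{CH}. So $T_p$ is a majority tournament in which all relative margins are at least $(2/\pi-o(1))\log\log p/\sqrt p$. For general tournaments on $p$ vertices, the best possible guarantee has order $1/\sqrt p$ by a theorem of Alon~\cite{Al02}.
\end{remark}

\section{Upper bounds from the RIP of the Paley matrix}
\label{sect-main2}

Lemma~\ref{lem-identity} allows a gain of about $p^{3/2}/\pi$ each time $\log k$ increases by one, and Theorem~\ref{thm-main1} realizes this gain until $k$ is close to $\log p$. Our second main result says that the RIP stops the gain once the tiers are small.

\begin{theorem}
\label{thm-main2}
Let $1\le K_0\le p$ and $0<\eta\le1$. Suppose that $\Phi_p$ has the $(K,(K/K_0)^\eta)$-RIP for every positive integer $K\le K_0$. Then
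\[
R(T_p)\le p^{3/2}\Bigl(\frac1\pi\log\frac{3p}{K_0}+\frac1\eta\Bigr).
\]
\end{theorem}

Distinct columns of $\Phi_p$ have inner product of modulus $1/\sqrt p$, so the hypothesis always holds with $K_0=\sqrt p$ and $\eta=1$. Thus, unconditionally,
\begin{equation}
\label{eq-uncond}
R(T_p)\le p^{3/2}\Bigl(\frac{\log p}{2\pi}+2\Bigr).
\end{equation}
The RIP constants proposed in \cite{BFMW} have the form $\sqrt{K/p}\,(\log p)^{O(1)}$. Along any sequence of primes for which such an estimate holds, Theorem~\ref{thm-main2} and Corollary~\ref{cor-main1} give $R(T_p)=\Theta(p^{3/2}\log\log p)$.

That proposal comes from treating the quadratic residues as a random set. In such a model we can identify the constant.

\begin{theorem}
\label{thm-random}
Let $s$ be a uniformly random sign function on $\F_p$. With probability tending to $1$ as $p\to\infty$,
\[
R(A^s)=\frac{p^{3/2}}\pi\bigl(\log\log p+O(\log\log\log p)\bigr).
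\]
\end{theorem}

Both theorems use the following lemma, which combines Lemma~\ref{lem-identity} with the dyadic splitting of Alon and Spencer~\cite{AS}.

\begin{lemma}
\label{lem-dyadic}
For every sign function $s$ and every integer $r\ge0$ with $2^r\le p$,
\[
R(A^s)\le p^{3/2}\biggl(\frac1\pi\log\Bigl\lceil\frac p{2^r}\Bigr\rceil+\frac12\sum_{j=1}^r\delta_{2^j}(s)\biggr).
\]
\end{lemma}

\begin{proof}
Let $\tau\colon\F_p\to\{0,\dots,p-1\}$ be an optimal bijective ranking, and put $\tau_j:=\lfloor\tau/2^j\rfloor$. The ranking $\tau_r$ has $\lceil p/2^r\rceil$ tiers. By Lemma~\ref{lem-identity} and \eqref{eq-ck}, its fit is at most $\pi^{-1}p^{3/2}\log\lceil p/2^r\rceil$.

In passing from $\tau_j$ to $\tau_{j-1}$, each tier $U$ splits into an upper part $X$ and a lower part $Y$, and $|U|\le2^j$. By \eqref{eq-delta}, this split changes the fit by
\[
\sum_{x\in X,\,y\in Y}A^s(x,y)\le\|A^s_U\|\sqrt{|X||Y|}\le\tfrac12\,\delta_{2^j}(s)\sqrt p\,|U|.
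\]
Sum over the tiers $U$ and over $1\le j\le r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main2}]
Choose $r$ with $2^r\le K_0<2^{r+1}$. Then $\lceil p/2^r\rceil\le3p/K_0$. Since $\Phi^\chi$ consists of columns of $\Phi_p$,
\[
\sum_{j=1}^r\delta_{2^j}(\chi)\le\sum_{j=1}^r2^{(j-r)\eta}\le\frac1{1-2^{-\eta}}\le\frac2\eta.
\]
Now apply Lemma~\ref{lem-dyadic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-random}]
The values $s(1),\dots,s(\frac{p-1}2)$ are independent uniform signs.

{\it Lower bound.} Take $k=\lfloor\log p/(\log\log p)^{13}\rfloor$, with $M$, $S$ and $\ell$ as in Section~\ref{sect-main1}. Consider the $N=M|S|$ affine functions $f(\xi)=n\xi+\ell(\bm)$ that occur in \eqref{eq-pattern}. They are distinct by Lemma~\ref{lem-S}, and their slopes lie in $[1,M]$ with $2M<p$. So each equation $f(\xi)=f'(\xi)$ with $f\ne f'$, and each equation $f(\xi)=-f'(\xi)$, has at most one solution. Discard the at most $2N^2$ solutions. For each remaining $\xi$, the values $f(\xi)$ are non-zero and distinct up to sign, so \eqref{eq-pattern} holds with probability $2^{-N}\ge p^{-1/4}$.

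For a given $\xi$, at most $2N^2$ elements $\xi'$ satisfy some equation $f'(\xi')=\pm f(\xi)$. We can therefore greedily select at least $(p-2N^2)/(2N^2+1)$ of the remaining elements so that the corresponding events \eqref{eq-pattern} depend on disjoint sets of signs. The probability that all these events fail is at most $\exp(-p^{3/4-o(1)})$. If one of them occurs, Lemma~\ref{lem-construct} and \eqref{eq-ck} give the lower bound, as in the proof of Corollary~\ref{cor-main1}.

{\it Upper bound.} We estimate $\E\,\delta_K(s)$ using an $\ell_q$ norm with $q$ close to $1$, following \cite{GMPT}. Let $1\le K\le p$, $L:=2+\log(p/K)$ and $q:=L/(L-1)\in(1,2]$. Let $X$ be $\mathbb C^p$, regarded as a real space, with the norm given by
\[
\|v\|^2:=\tfrac12\bigl(\|v\|_2^2+K^{1-2/q}\|v\|_q^2\bigr).
\]
Adding the inequalities \eqref{eq-convex} for $\ell_2$ and $\ell_q$ shows that $X$ satisfies \eqref{eq-convex} with $\lambda^2=L$. By H\"older's inequality, $B_X$ contains every $v$ with $\|v\|_2=1$ and support of size at most $K$. For $v\in B_X$ we have $\sum_a|\hat v(a)|^2\le2$ and
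\[
|\hat v(a)|\le p^{1/2-1/q}\|v\|_q\le\sqrt2\,(K/p)^{1/2-1/L}\le4\sqrt{K/p}.
\]
The sum in \eqref{eq-delta} equals $\sum_{a=1}^{(p-1)/2}s(a)\bigl(|\hat v(a)|^2-|\hat v(-a)|^2\bigr)$. Separating the real and imaginary parts of $\hat v(a)$ and $\hat v(-a)$ splits it into four sums, and Proposition~\ref{prop-GMPT} applies to each. Hence
\begin{equation}
\label{eq-randomRIP}
\E\,\delta_K(s)=O\biggl(\Bigl(2+\log\frac pK\Bigr)^{5/2}\sqrt{\frac{K\log p}p}\biggr).
\end{equation}
Let $r$ be the largest integer with $2^r\le p/(\log p\,(\log\log p)^5)$. Writing $j=r-t$ in \eqref{eq-randomRIP}, we get
\[
\E\sum_{j=1}^r\delta_{2^j}(s)=O\biggl(\sum_{t\ge0}\Bigl(\frac{\log\log p+t}{\log\log p}\Bigr)^{5/2}2^{-t/2}\biggr)=O(1).
\]
By Markov's inequality, $\sum_{j\le r}\delta_{2^j}(s)\le\log\log\log p$ with probability tending to $1$. Since $\log\lceil p/2^r\rceil=\log\log p+5\log\log\log p+O(1)$, Lemma~\ref{lem-dyadic} gives the upper bound.
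\end{proof}

\begin{remark}
Under the Paley graph conjecture, $\Phi_p$ has the $(p^\gamma,p^{-c})$-RIP for some $\gamma>1/2$, some $c>0$ and all large $p$ (\cite{Sa21}). Lemma~\ref{lem-dyadic} then lowers the coefficient $1/(2\pi)$ in \eqref{eq-uncond} to $(1-\gamma)/\pi$. By \eqref{eq-class}, a bound $R(T_p)=O(p^{3/2}\log\log p)$ for all $p$ would contain the estimate $L(1,\chi)=O(\log\log p)$, which Littlewood~\cite{Li} derived from the generalized Riemann hypothesis.
\end{remark}

\begin{remark}
Theorem~\ref{thm-random} leads us to conjecture that
\[
R(T_p)=(1/\pi+o(1))\,p^{3/2}\log\log p
\]
along a set of primes $p\equiv3\pmod4$ of relative density one. Exceptions must be allowed, because $\limsup L(1,\chi)/\log\log p>1$ over these primes by a theorem of Joshi~\cite{Jo}.
\end{remark}

\appendix
\section*{Appendix}
A qualitative form of Corollary~\ref{cor-main1} needs no multiplicative structure. Let $G$ be a finite abelian group and let $f\colon G\to\{0,\pm1\}$ be an odd function vanishing only at $0$. The tournament with matrix $(f(x-y))_{x,y\in G}$ is a {\it Cayley tournament} of $G$. The doubly regular ones correspond to skew Hadamard difference sets, and they include the Paley tournaments of prime power order.

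\begin{theorem}
\label{thm-appendix}
For every integer $d\ge1$ there is $n_0$ such that every doubly regular Cayley tournament $T$ of an abelian group of order $n\ge n_0$ satisfies $R(T)\ge d\,n^{3/2}/25$.
\end{theorem}

Weil's bound is replaced by two results of Ramsey theory.

\begin{theorem}
\label{thm-ramsey}
Let $d$ and $M$ be positive integers.
\begin{enumerate}
\item {\rm (Deuber~\cite{De})} There is $N$ such that for every $2$-colouring of $\{1,\dots,N\}$ there are integers $t_1,\dots,t_d$ for which all the numbers $t_j+\sum_{l<j}m_lt_l$, with $1\le j\le d$ and integers $|m_l|\le M$, lie in $\{1,\dots,N\}$ and have the same colour.
\item {\rm (Graham, Leeb and Rothschild~\cite{GLR})} For each prime $q$ there is $r$ such that for every $2$-colouring of the one-dimensional subspaces of $\F_q^r$, some $d$-dimensional subspace has all its one-dimensional subspaces of the same colour.
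\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm-appendix}]
Let $\widehat G$ be the group of homomorphisms $\xi\colon G\to\mathbb R/\Z$. Since $T$ is doubly regular and $f$ is odd, we have $\sum_zf(z)e(\xi(z))=i\sqrt n\,s(\xi)$ for an odd function $s\colon\widehat G\to\{0,\pm1\}$ that vanishes only at $0$. Put $M=10d$. We claim that for large $n$ there are $\xi_1,\dots,\xi_d\in\widehat G$ with
\begin{equation}
\label{eq-lex}
s\Bigl(\xi_j+\sum_{l<j}m_l\xi_l\Bigr)=1\qquad(1\le j\le d,\ |m_l|\le M).\tag{A.1}
\end{equation}
It suffices to make these values equal and non-zero, since we may negate all the $\xi_j$. Let $N$ be as in Theorem~\ref{thm-ramsey}(1).

{\it Case 1.} Some $\xi\in\widehat G$ has order greater than $N$. Colour $t\in\{1,\dots,N\}$ by $s(t\xi)$ and take $\xi_j=t_j\xi$.

{\it Case 2.} Every element has order at most $N$. For large $n$, the group $\widehat G$ then contains $\F_q^r$ for some prime $q\le N$, with $r$ as in Theorem~\ref{thm-ramsey}(2). Call a vector {\it monic} if its last non-zero coordinate is $1$, and colour each one-dimensional subspace by the value of $s$ at its monic vector. A monochromatic $d$-dimensional subspace has a basis $\xi_1,\dots,\xi_d$ of monic vectors whose last non-zero coordinates are in strictly increasing positions. All the vectors in \eqref{eq-lex} are then monic, and the claim follows.

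Choose $u_1,\dots,u_d\in[0,3)$ uniformly and independently. Put $\tau_j(x):=[\xi_j(x)]_{3,u_j}$ and $\tau:=\sum_j3^{d-j}\tau_j$. Then
\[
\sgn\bigl(\tau(x)-\tau(y)\bigr)=\sum_{j=1}^d\sgn\bigl(\tau_j(x)-\tau_j(y)\bigr)\prod_{l<j}\mathbf 1\bigl[\tau_l(x)=\tau_l(y)\bigr].
\]
Each $\tau_j(x)$ is uniform on $\{0,1,2\}$, so \eqref{eq-saw} gives $\E\sgn(\tau_j(x)-\tau_j(y))=\E\,\sigma_3(\tau_j(x)-\tau_j(y))$. As in \eqref{eq-expect}, independence and Lemma~\ref{lem-round} yield
\[
\E\,\fit(T,\tau)=n^{3/2}\sum_{j=1}^d\;\sum_{t\ge1}\sum_{\bm\in\Z^{j-1}}a_3(t)\Bigl(\prod_{l<j}w_3(m_l)\Bigr)s\Bigl(t\xi_j+\sum_{l<j}m_l\xi_l\Bigr).
\]
For each $j$, the absolute values of the coefficients of $s$ add up to $c_3$. Since $\sum_{|m|>M}w_3(m)\le1/M$, the coefficients with $t=1$ and all $|m_l|\le M$ add up to at least $0.9\,a_3(1)$. They are non-negative, and $s=1$ on these terms by \eqref{eq-lex}. So the inner sum for each $j$ is at least
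\[
1.8\,a_3(1)-c_3=1.8\cdot\frac{3\sqrt3}{4\pi^2}-\frac1{3\sqrt3}>\frac1{25}.\qedhere
\]
\end{proof}

\end{document}
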